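# Deciding When the Coalgebraic Dijkstra Algorithm Applies to a Semialgebraic Modality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coalgebraic Dijkstra algorithm of Sanada, Montacute, Phalakarn and Hasuo comes with an exact correctness criterion: no transition may lower a weight that can actually occur. We ask whether a machine can check this criterion. We consider polynomial functors, and semialgebraic modalities on a real interval that preserve infima in each argument. For continuous modalities, with edge labels ranging over arbitrary semialgebraic sets, the criterion is decidable, because correctness always has a certificate made of finitely many intervals. However, no decision procedure is primitive recursive, and no primitive recursive function bounds the smallest graph on which the algorithm fails. Without continuity the criterion is undecidable. If continuity is replaced by finiteness of the label sets, it is decidable again, but Peano arithmetic does not prove the termination of any decision procedure.

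## 1 Introduction

The Dijkstra algorithm [2] computes shortest paths by freezing states in order of weight. Knuth [3] extended it to monotone operations whose result is at least as large as each argument. Sanada et al. [1] place such algorithms in one framework, the *coalgebraic shortest path problem* (CSPP). There a functor $G$ gives the shape of transitions, and a modality $\sigma\colon G\Omega\to\Omega$ accumulates weights.

Their correctness criterion, *expansiveness*, differs from Knuth's in one respect. The inequality is required only on the set $\Omega^\sigma$ of weights that $\sigma$ generates from the final weight. This makes the criterion necessary as well as sufficient. It also turns an inequality between given functions into a statement about an inductively defined set. In [1] the criterion is checked by hand, one problem at a time.

This raises three questions.

1. Can one decide, from a description of $\sigma$, whether the algorithm is correct on all graphs?
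2. When it is correct, is there always a finite certificate?
3. When it is not, how large can the smallest failing graph be?

We answer them for polynomial functors and semialgebraic modalities on a real interval that preserve infima in each argument. This class contains shortest, widest and most reliable paths, paths with negative edges or interest rates, and shortest binary trees. Table 1 gives the answer to the first question.

**Table 1.** Deciding whether the coalgebraic Dijkstra algorithm is correct on all finite graphs.

| Modality | Finite label sets | Semialgebraic label sets |
|---|---|---|
| Continuous | Decidable, not primitive recursive | Decidable, not primitive recursive |
| Possibly discontinuous | Decidable, but Peano arithmetic (PA) proves no procedure terminating | Undecidable |

Our contributions are the following.

1. For continuous modalities, the algorithm is correct exactly when Knuth's inequality holds on a subalgebra that is a *finite union of intervals* and contains the final weight (Thm. 4.3). Decidability follows. The proof also covers finite label sets.
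2. We prove the three lower bounds in Table 1 (Thm. 5.1). The two for decidable classes also apply to the size of the smallest failing graph (Cor. 5.2).
3. For finite label sets without continuity, the lower bound goes beyond PA. It reaches every ordinal below the Veblen ordinal $\varphi_\omega(0)$.

**Related work.** Metarouting [4] derives properties of this kind compositionally, for routing algebras built with given constructors. Our input is an arbitrary formula.

The closest work concerns *fusible numbers*. Erickson, Nivasch and Xu [5] show that the set generated by $(x+y+1)/2$, applied when $|x-y|<1$, is decidable and has extremely small gaps. Bufetov, Nivasch and Pakhomov [6] show that linear operations give order types cofinal in $\varphi_\omega(0)$. They also decide membership in the closure of the set generated by one linear operation. All these sets are well-ordered, whereas $\Omega^\sigma$ typically contains intervals once the labels form a continuum. The unprovability results of [5] concern functions with very long outputs, and that paper leaves open whether its membership test runs in polynomial time. Our lower bounds are for a yes/no question.

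Lem. 4.2 adapts the backward saturation used for well-structured systems [8], and is in the spirit of the regularity criterion of [9]. Running a counter machine within a fast-growing budget is a standard scheme [10, 11]. The new work lies in producing and using the budget with monotone operations on a single real weight.

**Organization of the paper.** We recall the CSPP in §2 and state our problem in §3. Decidability is treated in §4 and lower bounds in §5. Most proofs are in the appendices.

**Notations.** We write $x_+=\max(x,0)$, and $[x]$ for the point of $[0,1]$ nearest to $x$. We set $\infty+(-\infty)=\infty$. An operation is *inflationary* if its value is at least each of its arguments. It is *right-continuous* if it commutes with limits of decreasing sequences. *Elementary* means Kalmár elementary.

## 2 Preliminaries

### 2.1 The CSPP for semialgebraic modalities

We take $\Omega=[0,1]$, with top element $1$ and a *final weight* $\xi\in\Omega$. Domains such as $[0,\infty]$, with either order, reduce to this one by a semialgebraic change of coordinates. Our functors are
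$$GX=\coprod_{i=1}^{p}V_i\times X^{t_i},$$
with *arities* $t_i\ge1$ and non-empty semialgebraic *label sets* $V_i$.

**Definition 2.1 (modality).** A *modality* is a family of semialgebraic maps $\sigma_i\colon V_i\times\Omega^{t_i}\to\Omega$ that preserve all infima in each weight argument separately. Thus they are monotone and right-continuous in the weights, and return $1$ if some weight is $1$. The modality is *continuous* if each $\sigma_i$ is jointly continuous in labels and weights.

**Remark 2.2.** This is the argumentwise condition of [1, §C.2]. The definition in [1, §3.3] asks for preservation of infima of whole valuations. For several arguments that is stronger: $b_0+b_1$ violates it on the pair $(0,1),(1,0)$. We use the argumentwise condition because the shortest binary tree example needs it. So do our lower bounds.

A *graph* has a finite set $X$ of states, a set of targets, and finitely many transitions $(v,y_1,\dots,y_{t_i})\in GX$ at each state. The $y_j$ are the *successors* in that transition. Under a valuation $d\colon X\to\Omega$, the transition has value $\sigma_i(v,d(y_1),\dots,d(y_{t_i}))$. The Bellman operator sets $\Phi(d)(x)$ to the minimum of these values at $x$, together with $\xi$ if $x$ is a target. The empty minimum is $1$. The CSPP asks for the greatest fixed point $\nu\Phi$.

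The *coalgebraic Dijkstra algorithm* [1] starts, in iteration $0$, by freezing the targets at $\xi$ and setting $d=1$ elsewhere. It then repeats two steps until all states are frozen.

1. Simultaneously replace $d(x)$ by $\Phi(d)(x)$ at each unfrozen $x$ that has a successor frozen in the previous iteration.
2. Freeze all unfrozen states of minimal value.

It is *correct* on a graph if it returns $\nu\Phi$.

**Definition 2.3 (expansiveness [1]).** Let $\Omega^\sigma_0=\{\xi,1\}$, $\Omega^\sigma_{n+1}=\Omega^\sigma_n\cup\sigma(G\Omega^\sigma_n)$ and $\Omega^\sigma=\bigcup_n\Omega^\sigma_n$. The modality is *expansive* if each $\sigma_i(v,-)$ is inflationary on $\Omega^\sigma$.

### 2.2 Known results and growth rates

The first-order theory of the real field is decidable in elementary time, and a semialgebraic set has finitely many connected components [13]. Two-counter machines simulate Turing machines with elementary overhead [12]. The next fact goes back to Higman [7]. Its use for real operations is due to Friedman.

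**Lemma 2.4 ([6, Prop. 2.1]).** *The set generated from one real number by finitely many monotone inflationary operations is well-ordered.*

We use three scales of growth.

* Let $A_0(m)=m+1$ and $A_{k+1}(m)=A_k^{m+1}(m)$, where the exponent denotes iteration. The Ackermann function $A_k(k)$ eventually dominates every primitive recursive function.
* The function $F_{\varepsilon_0}$ of the fast-growing hierarchy eventually dominates every computable function that is provably total in PA [14].
* Let $\varphi_0(\beta)=\omega^\beta$, let $\varphi_{j+1}$ enumerate the fixed points of $\varphi_j$, and let $\varphi_\omega(0)=\sup_j\varphi_j(0)$. Each $\gamma<\varphi_\omega(0)$ has a unique normal form $\sum_i\varphi_{j_i}(\beta_i)$ with non-increasing summands and $\beta_i<\varphi_{j_i}(\beta_i)$. Put $\|\gamma\|=\sum_i(1+\|\beta_i\|)$. For $0<\alpha<\varphi_\omega(0)$, let $D_\alpha(k)$ be the greatest $m$ for which there is a sequence
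$$\alpha>\gamma_0>\dots>\gamma_{m-1}\qquad\text{with }\|\gamma_i\|\le k+i .$$
It exists by König's lemma. Such length functions are a standard way to attach growth rates to ordinals [15, 16]. Note that $\varepsilon_0$ is only $\varphi_1(0)$.

The *fusible numbers* are generated from $0$ by $(x+y+1)/2$, applied when $|x-y|<1$. They include $\mathbb N$.

**Lemma 2.5 ([5, Thm. 1.2 and Lem. 2.4]).** *The fusible numbers form a closed set. For $k\ge8$, consecutive fusible numbers in $[k,\infty)$ differ by at most $1/F_{\varepsilon_0}(k-7)$.*

## 3 The applicability problem

**Problem 3.1 (applicability).** The input consists of first-order formulas over the real field, with integer coefficients, that define $\xi$, the $V_i$ and a modality $\sigma$. Decide whether the coalgebraic Dijkstra algorithm is correct on every graph.

**Example 3.2 (a rebate).** Work on $[0,\infty]$ with $\xi=0$. Ordinary edges add a length $v\in[4,5]$. Rebate edges map $b\in[15,16]$ to $15+(b-15)^2$ and fix all other weights. Knuth's inequality fails on $(15,16)$. However,
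$$\Omega^\sigma=\{0\}\cup[4,5]\cup[8,10]\cup[12,15]\cup[16,\infty],$$
so the modality is expansive. With lengths in $[4,5.1]$ it is not.

We restate the problem as one of reachability. Define
$$\hat\sigma_i(v,\vec b)=\max\bigl(\sigma_i(v,\vec b),b_1,\dots,b_{t_i}\bigr),\qquad R_n=\Omega_n^{\hat\sigma},\qquad R=\Omega^{\hat\sigma}.$$
Let $B$ be the set of $b\in\Omega$ such that $\sigma_i(v,\xi,\dots,\xi,b,\xi,\dots,\xi)<b$ for some $i$, some $v$ and some position of $b$.

**Proposition 3.3.** *The following are equivalent.*

1. *The algorithm is correct on every graph.*
2. *The modality is expansive.*
3. *$R\cap B=\emptyset$.*

*Moreover, if $R_n\cap B=\emptyset$, then the algorithm is correct on every graph with at most $n$ states.*

The equivalence of 1 and 2 is the criterion of [1]. We include a proof because of Remark 2.2, and because we need the last statement.

## 4 Interval certificates

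For each $n$, the condition $R_n\cap B\neq\emptyset$ is a first-order sentence, so failure is semi-decidable. It remains to certify correctness.

**Definition 4.1 (certificate).** A *certificate* is a finite union of intervals $W\subseteq\Omega$ such that $\xi,1\in W$, $\sigma(GW)\subseteq W$, and each $\sigma_i(v,-)$ is inflationary on $W$. The intervals may be open, closed or half-open.

The set $\Omega^\sigma$ may have infinitely many components, so it need not be a certificate itself. We show that all but finitely many of its gaps can be filled.

**Lemma 4.2 (finite congruence).** *Let $U$ be generated from $\xi$ by finitely many monotone inflationary operations. Every finite subset of $U$ is contained in a finite $C\subseteq U$ for which*
$$x\sim y\quad:\Longleftrightarrow\quad \forall c\in C.\ (x\ge c\Leftrightarrow y\ge c)$$
*is a congruence on $U$.*

This lemma does not apply to $R$ directly, since a continuum of labels gives infinitely many operations. With continuity, however, the trees of a fixed shape have an interval of values. The left endpoints of these intervals are generated by finitely many operations, and so are the right endpoints. We apply the lemma to both sets of endpoints.

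**Theorem 4.3 (certificates).** *Suppose that $\sigma$ is continuous, or that its label sets are finite. The algorithm is correct on every graph if and only if $\sigma$ has a certificate.*

**Corollary 4.4 (decidability).** *Applicability is decidable for continuous modalities, and for modalities with finite label sets.*

*Proof.* For $n=1,2,\dots$, decide the first-order sentences "$R_n\cap B\ne\emptyset$" and "there is a certificate with at most $n$ intervals". By Prop. 3.3 and Thm. 4.3, one of them is eventually true, and it determines the answer. ∎

## 5 Complexity

We take running-time bounds $T$ to be non-decreasing, with $T(n)\ge n$.

**Theorem 5.1 (lower bounds).**

1. *Applicability is not primitive recursive, even for continuous modalities with finite label sets.*
2. *PA does not prove the termination of any procedure that decides applicability for modalities with finite label sets and arities at most three.*
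3. *Suppose a procedure decides applicability for all modalities with finite label sets in time $T$. Then for each $0<\alpha<\varphi_\omega(0)$ there is an elementary $e$ with $D_\alpha(k)\le e(T(e(k)))$ for all $k$.*
4. *For arbitrary modalities, applicability is $\Pi^0_1$-complete, even with arities at most three.*

**Corollary 5.2 (smallest failing graphs).** *Consider the modalities with finite label sets for which the algorithm fails on some graph. The least number of states of such a graph has no bound, in the length of the input, that is provably total in PA. For the continuous ones among them, it has no primitive recursive bound.*

### 5.1 Sorted systems

A *sort* is a non-degenerate closed subinterval of $[-\infty,\infty]$. A *system* is a list of sorts $S_1,\dots,S_L$ with finitely many *rules*. A rule is a monotone, right-continuous, semialgebraic map
$$g\colon S_{j_1}\times\dots\times S_{j_t}\to S_j\qquad(j_1,\dots,j_t\le j)$$
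that dominates those of its arguments whose sort is $S_j$. **When we define a rule by a formula, we tacitly take the maximum with those arguments.** Rules carry no labels unless we say so.

The system *generates* the elements obtained by rules from the bottoms of the sorts. An *invariant* is a family of sets $I_j\subseteq S_j$ that contains both endpoints of each sort and is closed under the rules.

To *flatten* a system, fix increasing semialgebraic homeomorphisms $\iota_j\colon S_j\to[\frac{j-1}L,\frac jL]$. Let $\kappa_j\colon[0,1]\to S_j$ move a point to the nearest point of this interval and then apply $\iota_j^{-1}$. The flat operations are the maps $x\mapsto\max(x,\frac{j-1}L)$ and, for each rule,
$$\vec x\mapsto\max\bigl(x_1,\dots,x_t,\ \iota_j\,g(\kappa_{j_1}x_1,\dots,\kappa_{j_t}x_t)\bigr).$$

**Lemma 5.3 (flattening).** *The flat operations form an inflationary modality, which is continuous if the rules are. With $\xi=0$, they reproduce every derivation of the system through the maps $\iota_j$. For every invariant, $I=\bigcup_j\iota_j(I_j)$ is closed under them, and $\kappa_j(I)\subseteq I_j$.*

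### 5.2 Supplies of negative numbers

To simulate a machine we need equality tests. A monotone operation can give different outputs for $x+y<0$, $x+y=0$ and $x+y>0$. It can therefore test $x=x'$ if it is also handed $y=-x$. By Lem. 2.4, a system without labels generates only finitely many negative integers in any sort. Their number is our budget.

Let $\mathsf Y=[-\infty,0]$ and $E=\{0,-1,-2,\dots\}\cup\{-\infty\}$.

**Definition 5.4 (supply).** A *supply of range $N$* is a system with last sort $\mathsf Y$ that generates there, for each integer $1\le x\le N$, some $y$ with $\lfloor y\rfloor=-x$. It is *exact* if its rules are continuous and it has an invariant that equals $E$ on the last sort.

**Proposition 5.5 (simulation).** *From a supply of range $N$ and a two-counter machine $M$ with $Q$ states, one can compute in elementary time a modality with the following properties.*

1. *If $M$ halts after $s$ steps and $2Q\cdot15^s\le N$, then the algorithm fails on some graph.*
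2. *If $M$ runs for at least $s$ steps, then the algorithm is correct on all graphs with at most $s$ states.*

*The construction adds only unlabelled operations of arity at most three. If the supply is exact, the modality is continuous.*

**Proposition 5.6 (supplies).** *There is a supply of infinite range with one unary labelled rule. Moreover, given $k\ge8$, one can compute in elementary time the following supplies without labels:*

1. *an exact supply of range $A_k(k)$;*
2. *a supply of range $\lfloor F_{\varepsilon_0}(k-7)^{1/2}\rfloor-1$ with arities at most two;*
3. *for any fixed $0<\alpha<\varphi_\omega(0)$, a supply of range $D_\alpha(k)$.*

In item 1, the negative integers already produced serve to address translated copies of a smaller system. In item 3, a step size is raised to a fixed power once for each term of a descending sequence of ordinals.

## 6 Conclusion and Future Work

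For continuous semialgebraic modalities, the correctness criterion of [1] can be checked mechanically, and finitely many intervals always suffice as a certificate. The check has no primitive recursive time bound. Continuity can be exchanged for finiteness of the label sets, but the two assumptions cannot both be dropped.

We have not proved matching upper bounds. In particular, we do not know whether the continuous case is exactly Ackermannian. Our lower bound for it uses unbounded arity, and all our lower bounds use tree-like transitions. The complexity for paths, $GX=V\times X$, remains open.

## A Proofs for §3

*Proof of Prop. 3.3.* If $b_1,\dots,b_t\in[\xi,1]\setminus B$, then $\sigma_i(v,\vec b)\ge\sigma_i(v,\xi,\dots,b_j,\dots,\xi)\ge b_j$ for each $j$. Hence
$$\sigma=\hat\sigma\quad\text{on weights in }[\xi,1]\setminus B.\tag{1}$$
Since $R\subseteq[\xi,1]$, the condition $R_n\cap B=\emptyset$ implies $\Omega^\sigma_k=R_k$ for $k\le n+1$. This gives (3⇒2). Conversely, if $\sigma$ is expansive, then $R=\Omega^\sigma$ and this set avoids $B$.

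**The last statement, and (3⇒1).** Let $R_n\cap B=\emptyset$, and take a graph with at most $n$ states. At most $n$ iterations follow iteration $0$. So all values lie in $\Omega^\sigma_n=R_n$, where $\sigma$ is inflationary.

The inequalities $\nu\Phi\le d$ and $\Phi(d)\le d$ hold initially. By monotonicity, each update preserves them. In particular $d$ never increases, and we have the following.

(∗) Suppose that all successors in a transition of $x$ are frozen while $x$ is still unfrozen. From the update after the last of these freezings onward, $d(x)$ is at most the value of that transition.

Let $m_k$ be the value frozen in iteration $k$, with $m_0=\xi$. After iteration $k$, all unfrozen states have values at least $m_k$. Consider a transition of an unfrozen state $x$ in iteration $k+1$. If some successor is unfrozen or was frozen in iteration $k$, the transition has value at least $m_k$, since $\sigma$ is inflationary. Otherwise its value is at least $d(x)\ge m_k$, by (∗). Hence $m_{k+1}\ge m_k$.

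Now let $d$ be the output, and take any transition of any state $x$. Either (∗) applies, or some successor $y$ was frozen no earlier than $x$, so that $d(y)\ge d(x)$. In both cases the transition has value at least $d(x)$. As $d=\xi$ on targets, we get $d\le\Phi(d)$. Therefore $d\le\nu\Phi$, and equality follows.

**(1⇒3).** Suppose that $R$ meets $B$, and take $b\in R_n\cap B$ with $n$ least. Then $b\in\Omega^\sigma$ and $b\ne1$. So $b$ is the $\sigma$-value of a labelled tree whose leaves all have value $\xi$. Choose $h(x)=\sigma_i(v,\xi,\dots,x,\dots,\xi)$ with $h(b)<b$.

Regard the tree as a graph whose targets are the leaves, and call its root $p$. Add a target $z$ and a non-target $q$. Give $q$ the transition $(v,z,\dots,p,\dots,z)$, and give $p$ the extra transition $(v,z,\dots,q,\dots,z)$. By induction on the tree, $\nu\Phi(p)\le b$. Therefore
$$\nu\Phi(p)\le h(h(b))\le h(b)<b .$$

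If $p$ is a leaf, the algorithm freezes it at $\xi=b$. Otherwise, until $p$ is frozen, $q$ can be updated only in iteration $1$, when $d(p)=1$. So the extra transition has value $1$ whenever $p$ is updated. By induction on time, no tree node receives a value below that of its subtree. In both cases the output satisfies $d(p)\ge b>\nu\Phi(p)$. ∎

## B Proofs for §4

*Proof of Lem. 4.2.* The set $U$ is well-ordered by Lem. 2.4. So each $U^t$ is well-quasi-ordered by the product order. For an operation $f$ and $c\in U$, the upward closed set
$$\{\vec x\in U^t\mid f(\vec x)\ge c\}$$
is therefore the upward closure of finitely many minimal tuples. No coordinate of a minimal tuple exceeds $c$: replacing it by $c$ would keep $f\ge c$, as $f$ is inflationary.

Let $\mathrm{dep}(c)$ be the finite set of all these coordinates, over all $f$. Its elements are at most $c$. By well-founded induction, the closure of $\{c\}$ under $\mathrm{dep}$ is finite.

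Let $C$ be the closure of the given finite set. For $c\in C$, whether $f(\vec x)\ge c$ depends only on which inequalities $x_j\ge c'$, with $c'\in C$, hold. So $\sim$ is a congruence. ∎

*Proof of Thm. 4.3.* A certificate contains $\Omega^\sigma$, so it implies expansiveness and hence correctness. For the converse, assume $R\cap B=\emptyset$.

**The set $B$.** Let $h$ be as in §A, with $h(b)<b$. Then $0<b<1$. We have $h(x)<x$ on $(h(b),b]$ by monotonicity, and just above $b$ by right-continuity. So $B$ is open. Being semialgebraic, it is a finite union of open intervals $(a,b)$.

**Shapes.** Split each $V_i$ into its connected components. We may then assume that each $V_i$ is connected, and a single point in the finite case. Define monotone inflationary operations
$$f_i^-(\vec x)=\inf_{v\in V_i}\hat\sigma_i(v,\vec x),\qquad f_i^+(\vec x)=\sup_{v\in V_i}\hat\sigma_i(v,\vec x).$$
A *shape* is a term built from a leaf $\xi$ and symbols $i$ of arity $t_i$. Let $s^-$ and $s^+$ be the values of a shape $s$ under the $f_i^-$ and the $f_i^+$. Let $\mathrm{Val}(s)\subseteq R$ be the set of its $\hat\sigma$-values over all choices of labels.

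We claim that $\mathrm{Val}(s)$ is an interval with infimum $s^-$ and supremum $s^+$. In the finite case it is a single point, and the claim is clear. In the continuous case it is a continuous image of a connected set. For $s=i(s_1,\dots,s_t)$, induction, monotonicity and continuity give
$$\inf\mathrm{Val}(s)=\inf_v\ \inf_{x_j\in\mathrm{Val}(s_j)}\hat\sigma_i(v,\vec x)=\inf_v\hat\sigma_i(v,s_1^-,\dots,s_t^-)=s^- .$$
The supremum is treated in the same way. Since $\mathrm{Val}(s)$ avoids $B$,
$$\text{no shape $s$ and component $(a,b)$ of $B$ satisfy both $s^-<b$ and $s^+>a$.}\tag{2}$$

**The certificate.** Let $U^-$ and $U^+$ be the sets generated from $\xi$ by the $f_i^-$ and the $f_i^+$. For each component $(a,b)$, mark the least element of $U^-\cap[b,1]$ and the least element of $U^+\cap(a,1]$, where these sets are non-empty. Apply Lem. 4.2 to the marked elements. We obtain congruences $\sim_-$ and $\sim_+$ with finitely many classes. Each condition $l<b$ is invariant under $\sim_-$, and each condition $u>a$ is invariant under $\sim_+$. Put
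$$W(s)=\{x\mid l\le x\le u\ \text{ for some } l\sim_-s^-,\ u\sim_+s^+\},\qquad W=\{1\}\cup\bigcup_sW(s).$$

Each $W(s)$ is an interval determined by two classes. So $W$ is a finite union of intervals, and $\xi\in W\subseteq[\xi,1]$.

If $x\in W(s)\cap(a,b)$, its witnesses satisfy $l<b$ and $u>a$. Then $s^-<b$ and $s^+>a$, contrary to (2). Thus $W\cap B=\emptyset$. By (1), $\sigma=\hat\sigma$ on $W$, so $\sigma$ is inflationary there.

Finally, let $x_j\in W(s_j)$ have witnesses $l_j,u_j$, and let $s=i(s_1,\dots,s_t)$. For every label $v$,
$$f_i^-(\vec l)\le\hat\sigma_i(v,\vec x)\le f_i^+(\vec u).$$
The two outer terms are congruent to $s^-$ and $s^+$ respectively. So the middle term lies in $W(s)$. An argument equal to $1$ gives the value $1$. Hence $\sigma(GW)\subseteq W$. ∎

## C Proofs for §5

*Proof of Lem. 5.3.* The flat operations are monotone, right-continuous and inflationary. They therefore preserve infima in each argument, including the empty one. Continuity is inherited from the rules.

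The unary operations produce the bottoms of the sorts. On arguments from the intended sorts, the outer maximum changes nothing, since earlier sorts lie lower. So derivations are reproduced.

The map $\kappa_j$ sends points outside the $j$-th interval to endpoints of $S_j$. This gives $\kappa_j(I)\subseteq I_j$. On $I$, a flat operation therefore returns an argument or an element of some $\iota_j(I_j)$. ∎

### C.1 The simulation

*Proof of Prop. 5.5.* **Coding.** We use the usual prime-power coding [12], with an extra factor for time. The machine has states $0,\dots,Q-1$ and starts in state $0$ with zero counters. If at time $t$ it is in state $a$ with counters $c_1,c_2$, put
$$x_t=Q\,2^{c_1}3^{c_2}5^t+a .$$
Then $x_0=Q$, the sequence is strictly increasing, and $x_t<2Q\cdot15^t$.

The residue $i$ of $x_t$ modulo $6Q$ determines the state and which counters are zero. Call $i$ *halting* if the state is. Otherwise $x_{t+1}=\mathrm{next}_i(x_t)$, where
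$$\mathrm{next}_i(x)=\max\bigl(x,\ \lambda(x-a)+a'\bigr).$$
Here $a$, the next state $a'$ and $\lambda\in\{10,15,5,\frac52,\frac53\}$ depend only on $i$.

**The test.** After the sorts of the supply, append $\mathsf P=[0,\infty]$, $\mathsf C=[Q,\infty]$ and $\mathsf H=[-\infty,0]$. If the supply is exact, let $\chi(z)$ be the point of $[-1,1]$ nearest to $z$. Otherwise let it be the point of $[-1,1]$ nearest to $\lfloor z\rfloor$. For $x\in\mathsf C$, $q\in\mathsf P$ and $y$ in the last sort of the supply, put
$$u=\chi(x+y),\qquad w=\chi(6Qq+i+y),$$
$$\psi_i=\tfrac12\bigl(1+\min(u,w,0)\bigr)\bigl(1+\max(u,w,0)\bigr)\in[0,1].$$
The function $\psi_i$ is monotone and right-continuous in $(x,q,y)$.

Suppose that $x$ and $q$ are integers or $\infty$, and that $y\in E$ in the exact case. Then $u,w\in\{-1,0,1\}$. Consequently
$$\psi_i\in\{0,\tfrac12,1\},\qquad \psi_i=\tfrac12\iff x=6Qq+i=-\lfloor y\rfloor<\infty.\tag{3}$$

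**The rules.** Add the following:

* $q\mapsto q+1$ on $\mathsf P$;
* for each non-halting $i$, the rule $(x,q,y)\mapsto\max\bigl(x,\ \mathrm{next}_i(x)\,\psi_i/(1-\psi_i)\bigr)$ into $\mathsf C$;
* for each halting $i$, a rule from $(x,q,y)$ into $\mathsf H$, with value $y+\psi_i-1$ in the exact case and $\psi_i-1$ otherwise;
* $z\mapsto\min(z+1,0)$ on $\mathsf H$.

The second rule is understood to return $\infty$ if $x=\infty$ or $\psi_i=1$. It returns $x$ if $\psi_i=0$, and $\mathrm{next}_i(x)$ if $\psi_i=\frac12$.

In the exact case these rules are continuous. The function $\psi_i$ is continuous where $y>-\infty$, and it vanishes near each point with $y=-\infty$ and $x<\infty$. So it can be discontinuous only where $x=\infty$ and $y=-\infty$. The second rule is at least $x$, hence continuous wherever $x=\infty$. The third is at most $y$, hence continuous wherever $y=-\infty$.

Flatten the system and add one more unary operation. On the copy of $[-1,0]\subseteq\mathsf H$ it acts as $z\mapsto(z+1)^2-1$, and elsewhere it is the identity. It is continuous and adds nothing to $R$. All other operations are inflationary, so $B$ is the copy of $(-1,0)\subseteq\mathsf H$.

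**Item 1.** The bottom of $\mathsf C$ is $x_0$. For each $t\le s$, the supply provides a $y$ with $\lfloor y\rfloor=-x_t$, and $\mathsf P$ provides the quotient of $x_t$ by $6Q$. By (3), we generate $x_1,\dots,x_s$ and then a negative half-integer in $\mathsf H$. The last rule raises it to $-\frac12$. So $R$ meets $B$, and Prop. 3.3 applies.

**Item 2.** On the supply, take its given invariant in the exact case, and the whole sorts otherwise. Extend this family by
$$\mathbb N\cup\{\infty\}\subseteq\mathsf P,\qquad\{x_0,\dots,x_n,\infty\}\subseteq\mathsf C,\qquad E\subseteq\mathsf H,$$
and let $K_n\subseteq[0,1]$ be its flattening. For $n<s$, none of $x_0,\dots,x_n$ has a halting residue. By (3) and the argument of Lem. 5.3, $\hat\sigma$ maps weights in $K_n$ into $K_{n+1}$. Since $R_0\subseteq K_0$, we get $R_s\subseteq K_s$, which avoids $B$. Apply the last statement of Prop. 3.3. ∎

### C.2 An exact supply

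*Proof of Prop. 5.6, item 1.* An *$h$-gadget* is a continuous system with the following properties.

* Its first and last sorts are distinct copies of $\mathsf Y$.
* It has an invariant that equals $E$ on both.
* For each $m\in\mathbb N$, from the bottoms and the element $-m$ of the first sort, it generates $-h(m)$ in the last sort.

The single rule $y\mapsto y-1$ between two copies of $\mathsf Y$ is an $A_0$-gadget. We turn an $h$-gadget into a gadget for $m\mapsto h^{m+1}(m)$.

Flatten the given gadget, with maps $\iota_j,\kappa_j$ and invariant set $I\subseteq[0,1]$. Let $\mathcal O$ consist of its flat operations and the map $\iota_1\circ\kappa_L$, which turns an output into an input. All these maps are monotone and continuous, and they preserve $I$.

The new sorts are $\mathsf Y$, $\mathsf P=[0,\infty]$, $\mathsf K=[0,\infty]$ and a second copy $\mathsf Y'$ of $\mathsf Y$. With $y\in\mathsf Y$, $n\in\mathsf P$ and $x,x_j\in\mathsf K$, the rules are:

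* **(a)** $y\mapsto\min(y+1,0)$ on $\mathsf Y$ and on $\mathsf Y'$, and $n\mapsto n+1$ on $\mathsf P$;
* **(b)** $n\mapsto n$ and $y\mapsto\iota_1(y)$, both into $\mathsf K$;
* **(c)** for each $f\in\mathcal O$, the rule into $\mathsf K$ given by
$$(\vec x,n,y)\mapsto\max\bigl(x_1,\dots,x_t,\ n+f([x_1+y],\dots,[x_t+y])\bigr);$$
* **(d)** $(x,y)\mapsto y+\kappa_L([x+y])$ into $\mathsf Y'$.

*Continuity.* All rules are monotone. The sum $x+y$ is discontinuous only at $(\infty,-\infty)$. At such points rule (c) is continuous because it dominates each $x_j$, and rule (d) because it is at most $y$.

*Invariant.* Take $E$, $\mathbb N\cup\{\infty\}$, $(\mathbb N+I)\cup\{\infty\}$ and $E$. For $x$ and $y$ in these sets we have $[x+y]\in I$, since $0,1\in I$. Closure under all rules follows. This does not require $n=-y$ in (c), so no equality test is needed.

*Generation.* From $-m$, rule (a) gives $-i$ for every $i\le m$. With $n=i$ and $y=-i$, the rules (c) run the old gadget in the block $[i,i+1]$, whose left endpoint is provided by (b). With $n=i+1$, $y=-i$ and $f=\iota_1\circ\kappa_L$, they pass the output of block $i$ to the input of block $i+1$.

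Block $0$ receives the input $-m$ by (b). So block $m$ outputs $-h^{m+1}(m)$. Rule (d) gives $-m-h^{m+1}(m)$ in $\mathsf Y'$, and rule (a) gives every integer from there up to $0$.

Iterate this construction $k$ times, and add the rule $y\mapsto\max(y,-k)$ on the first sort. The result is an exact supply of range $A_k(k)$. Each round wraps every existing rule once and adds boundedly many rules, so the construction takes elementary time. ∎

### C.3 Dense supplies

The supply of infinite range has the single sort $\mathsf Y$ and the rule $y\mapsto\max(y,v)$, with label $v\in(-\infty,0]$.

The other two supplies rest on one observation. Suppose that a system generates a point in each half-open subinterval of $[a,a+1]$ of length at least $\delta$, where $a+1$ is the top of the sort. Add the rule $r\mapsto1-1/(r-a)_+$ into a new sort $\mathsf Y$. Its value has integer part $-x$ exactly when $r-a\in[\frac1{x+1},\frac1x)$. Hence
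$$\text{we obtain a supply of range $N$ whenever }N(N+1)\delta\le1.\tag{4}$$

*Proof of Prop. 5.6, item 2.* On the sort $[0,k+1]$, take the rule $\min(k+1,(x+y+1)/2)$. It generates all fusible numbers in this sort. Apply Lem. 2.5 and (4) with $a=k$. ∎

For item 3 we code ordinals by trees. An *$n$-ary tree* is a leaf $\bullet$ or a tuple $\langle t_1,\dots,t_n\rangle$ of $n$-ary trees. Its size $|t|$ is its number of nodes. The *code* of $\bullet$ is the word $0$. The code of a tuple is the digit $2$ followed by the codes of its entries.

No code is a proper prefix of another. We order trees lexicographically by their codes. Then $\bullet$ is least, and tuples compare lexicographically by their entries. A tree is *increasing* if every tuple occurring in it is greater than each of its entries, as with the monotone terms of [6].

**Lemma C.1.** *Let $n=2d+3$. There is a strictly increasing map $\mathrm{tr}$ from the ordinals below $\varphi_{d+1}(0)$ to increasing $n$-ary trees, with $|\mathrm{tr}(\gamma)|\le(n+1)^{\|\gamma\|+1}$.*

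*Proof.* Let $\pi_j(\gamma)$ be the largest value of $\varphi_j$ that is at most $\gamma$, or $0$ if there is none. It exists because the range of $\varphi_j$ is closed. We have $\pi_0(\gamma)\ge\dots\ge\pi_{d+1}(\gamma)=0$.

Let $\gamma>0$ and $j\le d$. If $\pi_j(\gamma)>\pi_{j+1}(\gamma)$, set $\delta_j=1$ and write $\pi_j(\gamma)=\varphi_j(\beta_j)$. This value is not a fixed point of $\varphi_j$, so $\beta_j<\pi_j(\gamma)$. Otherwise set $\delta_j=\beta_j=0$. Write $\gamma=\pi_0(\gamma)+\rho$, and assign to $\gamma$ the tuple
$$(\delta_d,\beta_d,\dots,\delta_0,\beta_0,\rho).$$
All $\beta_j$ and $\rho$ are below $\gamma$, and some $\delta_j$ equals $1$.

*The tuples increase lexicographically.* Let $0<\gamma<\gamma'$. If all $\pi_j$ agree on them, then only the last entries differ, and $\rho<\rho'$. Otherwise take the largest $j$ at which they disagree. The entries with index above $j$ agree, and
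$$\pi_j(\gamma')>\pi_j(\gamma)\ge\pi_{j+1}(\gamma)=\pi_{j+1}(\gamma').$$
So $\delta'_j=1$, and either $\delta_j=0$ or $\beta_j<\beta'_j$.

*The norms of $\rho$ and the $\beta_j$ are below $\|\gamma\|$.* This is clear for $\rho$. For $\beta_j$ it suffices to show $\|\pi_j(\gamma)\|\le\|\gamma\|$. Let $\varphi_i(\beta)$ be the first summand of $\gamma$. If $i\ge j$, this summand is $\pi_j(\gamma)$. If $i<j$, every value of $\varphi_j$ is fixed by $\varphi_i$. Then $\pi_j(\gamma)=\pi_j(\beta)$, and we use induction.

Put $\mathrm{tr}(0)=\bullet$. For $\gamma>0$, take its tuple and apply $\mathrm{tr}$ to $\rho$ and the $\beta_j$. Replace each $\delta_j$ by $\bullet$ if it is $0$, and by $\langle\bullet,\dots,\bullet\rangle$ if it is $1$. By induction, $\mathrm{tr}$ is strictly increasing. Its values are increasing trees, since $\beta_j,\rho<\gamma$ and some entry is not a leaf. Each entry has size at most $(n+1)^{\|\gamma\|}$ by induction, which gives the size bound. ∎

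*Proof of Prop. 5.6, item 3.* Choose $d$ with $\alpha\le\varphi_{d+1}(0)$. Put $n=2d+3$ and $c=n+1$.

**Generating the trees.** Let $l_t$ be the number in $[0,1]$ whose ternary digits are the code of $t$, and let $r_t=l_t+3^{-|t|}$. Looking at the first differing digit gives
$$s<t\quad\Longrightarrow\quad l_t-r_s\ge3^{-|t|}.\tag{5}$$
The function $J_{l,r}(x)=\max(l,(1-x)l+xr)$ is monotone in $l,r,x\in[0,1]$. On the sort $[0,1]$, take the constant rule $\frac13$ and, for $b\in\{0,1\}$, the rule
$$(l_1,r_1,\dots,l_n,r_n)\mapsto\tfrac23+\tfrac13\,(J_{l_1,r_1}\circ\dots\circ J_{l_n,r_n})(b).$$
The map $J_{l_t,r_t}$ prefixes the code of $t$ to a ternary expansion. So these two rules compute $l_t$ and $r_t$ from the corresponding numbers for the entries of $t$. If $t$ is increasing, (5) shows that the tacit maximum changes nothing. Hence $l_t$ and $r_t$ are generated for every increasing tree $t$.

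**Shrinking the step.** Let $\epsilon_i=3^{-c^{k+i+1}}$, so that $\epsilon_{i+1}=\epsilon_i^c$. Append a sort $[0,3]$. With $z,z'$ in this sort and $q$ in the first one, add the rules
$$z\mapsto\min(3,\ z+\epsilon_0),\qquad(z,z',q)\mapsto\min\bigl(3,\ z+((z'+q-1)_+)^c\bigr).$$

Let $m=D_\alpha(k)$, witnessed by $\gamma_0>\dots>\gamma_{m-1}$, and put $q_i=l_{\mathrm{tr}(\gamma_i)}$. Lem. C.1 and (5) give $q_i-q_{i+1}\ge\epsilon_i$. We claim that for each $i<m$ the system generates a point
$$z_i=1-q_i+\tau_i\qquad\text{with }0<\tau_i\le\epsilon_i .$$

For $z_0$, take the first multiple of $\epsilon_0$ above $1-q_0$. Given $z_i$, apply the second rule repeatedly with $z'=z_i$ and $q=q_i$. This generates the progression $z_i+j\tau_i^c$ up to $3$, whose step is at most $\epsilon_{i+1}$. If $i+1<m$, then $z_i\le1-q_{i+1}$, and the first term above $1-q_{i+1}$ serves as $z_{i+1}$. This proves the claim.

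The last progression starts below $2$ and has step at most $\epsilon_m$. Since $m(m+1)\epsilon_m\le1$, observation (4) with $a=2$ gives a supply of range $m$. The rules depend only on $d$ and $k$, and they can be written down in elementary time. ∎

### C.4 Proof of the lower bounds

*Proof of Thm. 5.1.* For item 4, failure is semi-decidable by Prop. 3.3. With the supply of infinite range, Prop. 5.5 produces a modality for which the algorithm fails on some graph exactly when $M$ halts.

For items 1–3, let $\Gamma_k$ be the corresponding supply of Prop. 5.6, and let $N(k)$ be its stated range. Suppose that a procedure decides applicability for the class in question in time $T$. By the recursion theorem, there is a Turing machine that acts as follows on input $k$.

1. It constructs a two-counter machine $M_k$ that simulates this very Turing machine on input $k$.
2. It applies Prop. 5.5 to $\Gamma_k$ and $M_k$, and runs the procedure on the resulting modality.
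3. It halts if the answer is "correct on every graph", and loops otherwise.

If $M_k$ did not halt, Prop. 5.5(2) would force the answer "correct", and $M_k$ would halt. So $M_k$ halts, say after $s_k$ steps, and the answer is "correct". Let $Q_k$ be its number of states. Prop. 5.5(1) now gives $N(k)<2Q_k\cdot15^{s_k}$. All constructions and the simulation have elementary overhead. Hence
$$N(k)\le e(T(e(k)))\tag{6}$$
for some elementary $e$. This proves item 3, after enlarging $e$ to cover $k<8$.

If the problem in item 1 were primitive recursive, we could take $T$ primitive recursive. Then (6) would contradict the growth of $A_k(k)$.

If PA proved the termination of a procedure as in item 2, we could take $T$ provably total. Then (6) would bound $F_{\varepsilon_0}$ by a provably total function, which is impossible. ∎

*Proof of Cor. 5.2.* Suppose that a computable function $h$ bounds the least number of states of a failing graph. On an input of length $\ell$, decide the sentence $R_{h(\ell)}\cap B=\emptyset$. If it is false, the algorithm fails on some graph, by Prop. 3.3. If it is true, the algorithm is correct on graphs with at most $h(\ell)$ states, and hence on all graphs.

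Apart from computing $h(\ell)$, this takes time elementary in $\ell+h(\ell)$. So the procedure is primitive recursive if $h$ is, and it provably terminates in PA if $h$ is provably total. This contradicts items 1 and 2 of Thm. 5.1 respectively. ∎
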